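# Asymptotic Optimality of Exponential Sums among Low Kronecker-Rank Approximants to the Inverse of a Symmetric Tensor System

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse of a Kronecker sum $A$ of $d$ matrices is commonly approximated by a sum of $k$ matrix exponentials, which has Kronecker rank at most $k$. We prove two matching lower bounds for general approximants in high dimension.

First, let $A$ be real symmetric, and fix its spectral interval, the rank $k$ and a continuous function $f$. If the spectral widths of the individual directions tend to zero, the best rank $k$ error for $f(A)$ in the spectral norm converges to the error of the best scalar $k$-term exponential sum.

Second, let $A$ be the finite difference Laplacian with condition number $\kappa$, and fix $0<\varepsilon<1$. If $\kappa\to\infty$ and $\log d/\log\log\kappa\to\infty$, the least real Kronecker rank of a matrix $X$ with $\|I-XA\|_2\le\varepsilon$ is $(T(\varepsilon)/\pi^2+o(1))\log\kappa$. The constant is attained by the trapezoidal rule, and $T(\varepsilon)=\log(4/\varepsilon)+\frac12\log\log(1/\varepsilon)+o(1)$ as $\varepsilon\to0$. For $\varepsilon\le1/5$ this rank exceeds, by a constant factor, the rank that suffices for any single matricisation.

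**Key words:** Kronecker rank, lower bounds, exponential sums, approximate inverse, necklace splitting, high-dimensional problems

## 1 INTRODUCTION

A linear system $Ax=b$ with $n^d$ unknowns can be treated for large $d$ only if the data have some structure. We consider Kronecker sums

$$A=\sum_{i=1}^d I\otimes\cdots\otimes I\otimes A_i\otimes I\otimes\cdots\otimes I,\qquad A_i=A_i^T\in\mathbb R^{n\times n},\tag{1}$$

with extreme eigenvalues $\lambda_{min}<\lambda_{max}$. If $A$ is positive definite we write $\kappa:=\lambda_{max}/\lambda_{min}$. A matrix has *Kronecker rank* at most $k$ over $\mathbb K\in\{\mathbb R,\mathbb C\}$ if it is of the form

$$X=\sum_{j=1}^k\bigotimes_{i=1}^d X_{ji},\qquad X_{ji}\in\mathbb K^{n\times n}.\tag{2}$$

Grasedyck [9] approximated $A^{-1}$ in this format by applying a quadrature rule to an integral of matrix exponentials. The underlying identity is

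$$g(A)=\sum_{j=1}^k c_j\bigotimes_{i=1}^d\exp(t_jA_i)\qquad\text{for}\qquad g(\lambda)=\sum_{j=1}^kc_je^{t_j\lambda}.\tag{3}$$

One can try to improve this construction in two ways: by better coefficients $c_j,t_j$, or by leaving the class (3). The second way looks promising, since (3) has $2k$ parameters and (2) has $kdn^2$. We show that it gains nothing in two high-dimensional limits.

In the first limit the rank and the spectral interval are fixed. If all $A_i$ equal one positive definite matrix with condition number $\kappa>1$, then for every $k$

$$\lim_{d\to\infty}\ \inf_{X\text{ as in (2)}}\frac{\|A^{-1}-X\|_2}{\|A^{-1}\|_2}=\inf_{c_j,t_j\in\mathbb K}\ \max_{1\le\lambda\le\kappa}\Big|\frac1\lambda-\sum_{j=1}^kc_je^{t_j\lambda}\Big|.\tag{4}$$

Theorem 4 proves such an identity for every continuous function of $A$.

In the second limit the accuracy is fixed and the grid is refined. Let $k(A,\varepsilon)$ be the least real Kronecker rank of a matrix $X$ with $\|I-XA\|_2\le\varepsilon$. This condition means that $\|x-Xb\|_2\le\varepsilon\|x\|_2$ for all right-hand sides. For the finite difference Laplacian and fixed $\varepsilon\in(0,1)$, Theorem 12 gives

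$$k(A,\varepsilon)=\Big(\frac{T(\varepsilon)}{\pi^2}+o(1)\Big)\log\kappa\qquad\text{as }\kappa\to\infty,\quad\frac{\log d}{\log\log\kappa}\to\infty.\tag{5}$$

Here $\pi^2/T(\varepsilon)$ is the step size at which an optimally scaled trapezoidal rule has relative error $\varepsilon$.

Section 2 reviews the known bounds. In Section 3 we show that suitable averages turn a matrix (2) into an exact exponential sum with the same number of terms. Section 4 deduces (4).

Section 5 analyses the trapezoidal rule, and Section 6 shows that the ranks required on different scales of the spectrum add up. In Section 7 these results are combined to prove (5).

## 2 PREVIOUS WORKS

The earlier results closest to ours are of three kinds.

1. *Bounds within the class (3).* Best exponential sums for completely monotone functions were studied by Kammler [11], and for $1/\lambda$ by Braess and Hackbusch [5]. Darrow [7] proved that the best error for $1/\lambda$ on $[1,\infty)$ is $\exp(-\pi\sqrt{2k}+\mathcal O(\log k))$. Relative error bounds for trapezoidal and sinc rules can be found in [2, 4]. These results give upper bounds for the Kronecker rank, but no lower bounds for the format (2).

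2. *Bounds for matricisations.* Merging the directions into two groups leads to a Sylvester equation. Its ranks are bounded from above by means of Zolotarev numbers [3, 15]. Lower bounds for the kernel $1/(\lambda+\mu)$ are due to Oseledets [13].

3. *Fair division.* Our main tool is a non-additive form of Alon's necklace splitting theorem [1]. Dupré la Tour and Fujii [8] and Hollender, Manurangsi, Meka and Suksompong [10] combined it with multilinear extensions and random rounding to obtain discrepancy bounds. We borrow this combination and change the rounding so that the parts become independent. Reducing a function on the discrete cube to one variable by averaging goes back to Minsky and Papert [12].

It is useful to see how far matricisations can reach. Let $A=A'\otimes I+I\otimes A''$ be positive definite. After moving a multiple of the identity from one summand to the other, both spectra lie in $[\lambda_{min}/2,\lambda_{max}]$. By Zolotarev's solution and the estimate in [3], there are $p_1,\dots,p_k>0$ such that $r(\lambda)=\prod_j(\lambda-p_j)/(\lambda+p_j)$ satisfies $r^2\le4\exp(-\pi^2k/\log(8\kappa))$ on this interval.

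The function $(1-r(\lambda)r(\mu))/(\lambda+\mu)$ is a polynomial of degree less than $k$ in each variable, divided by $\prod_j(\lambda+p_j)(\mu+p_j)$. It is therefore a sum of $k$ products. With respect to any splitting into two groups, the accuracy $\|I-XA\|_2\le\varepsilon$ is thus reached with rank

$$\Big\lceil\frac{\log(4/\varepsilon)}{\pi^2}\log(8\kappa)\Big\rceil.\tag{6}$$

No lower bound obtained by passing to two groups can exceed (6). We shall see that (5) does so for every $\varepsilon\le1/5$.

## 3 AVERAGES OF KRONECKER PRODUCTS

In each direction we select two unit eigenvectors $v_i^0,v_i^1$ of $A_i$, where $v_i^0$ belongs to the smallest eigenvalue. Let $\delta_i\ge0$ be the difference of the two eigenvalues. For $S\subset\{1,\dots,d\}$ let $v_S$ be the tensor vector with factors $v_i^1$ for $i\in S$ and $v_i^0$ otherwise. It is an eigenvector of $A$ with eigenvalue

$$\lambda_S=\lambda_{min}+\sum_{i\in S}\delta_i .$$

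We call (2) *nondegenerate* if all the numbers $(v_i^0)^TX_{ji}v_i^0$ are nonzero. This can be achieved by an arbitrarily small change of the factors. For nondegenerate $X$ we have

$$v_S^TXv_S=\sum_{j=1}^kc_j\prod_{i\in S}u_{ji},\qquad c_j:=\prod_{i=1}^d(v_i^0)^TX_{ji}v_i^0,\quad u_{ji}:=\frac{(v_i^1)^TX_{ji}v_i^1}{(v_i^0)^TX_{ji}v_i^0}.\tag{7}$$

The terms in (7) may be arbitrarily large and cancel each other. We therefore need an exact way of making the directions interchangeable. It is supplied by the following theorem of Borsuk–Ulam type [14, 16].

**Lemma 1 (Özaydin, Volovikov)** *Let $G=(\mathbb Z/2)^\nu$ act linearly on a real vector space $V$ of dimension $M$, and let $0$ be the only vector fixed by all of $G$. Then every continuous equivariant map from the $(M+1)$-fold join $G*\cdots*G$ to $V$ has a zero.*

The next lemma is the known non-additive necklace theorem (cf. [8]) in the form that we need.

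**Lemma 2** *Let $P\ge2$ be a power of two and let $F:[0,1]^d\to\mathbb R^q$ be continuous. Then there are $a^1,\dots,a^P\in[0,1]^d$ with*

$$\sum_{l=1}^Pa^l=(1,\dots,1),\qquad F(a^1)=\dots=F(a^P),\qquad\sum_{i=1}^d(n_i-1)\le q(P-1),$$

*where $n_i:=\#\{l\mid a_i^l>0\}$.*

**Proof:** Index the parts by the group $G=(\mathbb Z/2)^\nu$ of order $P$, and let $M:=q(P-1)$. A point $(t_0g_0,\dots,t_Mg_M)$ of the join cuts $[0,d]$ into consecutive intervals of lengths $dt_0,\dots,dt_M$ with labels $g_0,\dots,g_M$. Let $a_i^g$ be the length of the part of $[i-1,i]$ with label $g$.

The map that sends this point to $\big(F(a^g)-P^{-1}\sum_{g'}F(a^{g'})\big)_{g\in G}$ is continuous and equivariant. Its values lie in $\{(y_g)\in(\mathbb R^q)^G\mid\sum_gy_g=0\}$, which has dimension $M$ and no nonzero fixed vector. Lemma 1 yields a zero. Finally, $n_i-1$ is at most the number of cuts in $(i-1,i)$, and there are at most $M$ cuts. ■

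**Lemma 3 (Exact averaging)** *Let $u_{ji}\in\mathbb K$ and $0\le\delta_i\le\Delta$ for $1\le j\le k$, $1\le i\le d$. Let $N$ be a power of two. Then there are $z_1,\dots,z_k\in\mathbb K$ and random subsets $S_0=\emptyset,S_1,\dots,S_N$ of $\{1,\dots,d\}$ such that, with $0^0:=1$,*

$$\mathbb E\prod_{i\in S_m}u_{ji}=z_j^m\qquad(1\le j\le k,\ 0\le m\le N),\tag{8}$$

*and every outcome satisfies*

$$\Big|\sum_{i\in S_m}\delta_i-\frac mN\sum_{i=1}^d\delta_i\Big|\le8(k+1)m\Delta.\tag{9}$$

*If $\mathbb K=\mathbb R$, then $z_j\ge0$.*

**Proof:** Let $p(a):=\min\{1,\max\{0,4a-2\}\}$. We apply Lemma 2 with $P=2N$ and $q=2k+2$. The components of $F(a)$ are the real and imaginary parts of the $k$ products

$$\prod_{i=1}^d\big(1-p(a_i)+p(a_i)u_{ji}\big),$$

together with $\sum_i\delta_ia_i$ and $\sum_i4\delta_ia_i(1-a_i)$. Let $\zeta_j\in\mathbb K$ be the common value of the $j$-th product.

Let the random set $R_l$ contain $i$ with probability $p(a_i^l)$, with all choices independent. For each $i$ at most one $l$ has $a_i^l>1/2$. The sets $R_1,\dots,R_{2N}$ are therefore both independent and disjoint, and $\mathbb E\prod_{i\in R_l}u_{ji}=\zeta_j$. Hence (8) holds for

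$$S_m:=R_1\cup\dots\cup R_{2m},\qquad z_j:=\zeta_j^2.$$

If $i\in R_l$ then $a_i^l>1/2$, and if $i\notin R_l$ then $a_i^l<3/4$. In both cases

$$|\mathbf 1_{i\in R_l}-a_i^l|\le4a_i^l(1-a_i^l).$$

The Cauchy–Schwarz inequality gives $\sum_l4a_i^l(1-a_i^l)\le4(1-1/n_i)\le2(n_i-1)$. The common value of the last component of $F$ is therefore at most $2q\Delta$. The common value of $\sum_i\delta_ia_i^l$ is $\frac1{2N}\sum_i\delta_i$. It follows that

$$\Big|\sum_{i\in R_l}\delta_i-\frac1{2N}\sum_{i=1}^d\delta_i\Big|\le4(k+1)\Delta.$$

Summation over $l\le2m$ yields (9). ■

## 4 OPTIMALITY FOR FIXED RANK

Fix an interval $\Omega=[\lambda_{min},\lambda_{max}]$ and continuous functions $f:\Omega\to\mathbb K$ and $w:\Omega\to(0,\infty)$. We compare

$$e_k(A):=\inf_{X\text{ as in (2)}}\|(f(A)-X)w(A)\|_2\qquad\text{and}\qquad E_k:=\inf_g\max_\Omega w|f-g|,$$

where $g$ runs over the sums in (3) with $c_j,t_j\in\mathbb K$. For $f(\lambda)=1/\lambda$ on a positive interval, the weights $w=1$ and $w(\lambda)=\lambda$ give the absolute and the relative error.

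**Theorem 4 (Fixed rank)** *Let $k\in\mathbb N$. Every matrix (1) with spectrum in $\Omega$ satisfies $e_k(A)\le E_k$. Consider a sequence of matrices (1) whose extreme eigenvalues are the endpoints of $\Omega$ and for which*

$$\Delta:=\max_i\big(\lambda_{max}(A_i)-\lambda_{min}(A_i)\big)\to0.$$

*Along this sequence, $e_k(A)\to E_k$.*

**Proof:** The upper bound follows from (3). Let $e_*:=\liminf e_k(A)$. We pass to a subsequence and choose nondegenerate matrices $X$ whose errors tend to $e_*$. Let $v_i^1$ belong to the largest eigenvalue of $A_i$, so that $\sum_i\delta_i=|\Omega|$. For every $S$,

$$w(\lambda_S)\,|f(\lambda_S)-v_S^TXv_S|\le\|(f(A)-X)w(A)\|_2.\tag{10}$$

Choose powers of two $N\to\infty$ with $N\Delta\to0$. Put $\tau:=|\Omega|/N$ and $\xi_m:=\lambda_{min}+m\tau$. By (7) and Lemma 3,

$$y_m:=\mathbb E\,v_{S_m}^TXv_{S_m}=\sum_{j=1}^kc_jz_j^m,\qquad|\lambda_{S_m}-\xi_m|\le8(k+1)N\Delta\to0.$$

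Let $y$ be the step function with value $y_m$ on $[\xi_m,\xi_{m+1})$. Since $f$ and $1/w$ are uniformly continuous, (10) gives $\|w(f-y)\|_\infty\le e_*+o(1)$. A subsequence of these step functions converges weak-$*$ in $L^\infty(\Omega)$ to a function $y_*$ with

$$\|w(f-y_*)\|_\infty\le e_*.$$

It remains to identify $y_*$. Define

$$\partial_\tau y(\lambda):=\frac{y(\lambda+\tau)-y(\lambda)}\tau,\qquad\alpha_j:=\frac{\tau}{\tau+|1-z_j|},\qquad\gamma_j:=\frac{1-z_j}{\tau+|1-z_j|}.$$

The operator $\alpha_j\partial_\tau+\gamma_j$ is a multiple of $y\mapsto y(\cdot+\tau)-z_jy$. Hence

$$\prod_{j=1}^k(\alpha_j\partial_\tau+\gamma_j)\,y=0\qquad\text{on }[\lambda_{min},\lambda_{max}-k\tau).$$

Since $\alpha_j+|\gamma_j|=1$, we may assume that $(\alpha_j,\gamma_j)\to(\alpha_j^*,\gamma_j^*)\ne(0,0)$. We test the equation with a smooth function supported in the interior of $\Omega$ and move the differences onto the test function. Its difference quotients converge uniformly, so

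$$\prod_{j=1}^k(\alpha_j^*\partial+\gamma_j^*)\,y_*=0$$

in the sense of distributions. This is a nonzero differential operator of order at most $k$ with constant coefficients, and its characteristic roots lie in $\mathbb K$.

Consequently $y_*=\sum_lp_l(\lambda)e^{t_l\lambda}$ almost everywhere, with $t_l\in\mathbb K$ and polynomials $p_l$ over $\mathbb K$ such that $\sum_l(1+\deg p_l)\le k$. The sum may be empty. Taking difference quotients of $e^{t\lambda}$ with respect to $t$ shows that this function is a uniform limit of $k$-term sums (3). Therefore $E_k\le e_*$. ■

If all $A_i$ equal one positive definite matrix, then $A/\lambda_{min}$ has $\Omega=[1,\kappa]$ and $\Delta=(\kappa-1)/d$. This proves (4).

**Remark 5** *Theorem 4 shows that $E_k$ is exactly the supremum of $e_k(A)$ over all dimensions and all matrices (1) with spectrum in $\Omega$. Diagonal $2\times2$ factors suffice to approach the supremum.*

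## 5 THE TRAPEZOIDAL RULE

From now on $\mathbb K=\mathbb R$. We use Descartes' rule in the following form: a real exponential sum with $r\ge1$ terms has at most $r-1$ sign changes.

Let $\varphi(u):=\exp(u-e^u)$. The trapezoidal rule with step size $h$ for the integral $1/\lambda=\int_{\mathbb R}e^t\exp(-e^t\lambda)\,\mathrm dt$ is

$$h\sum_{j\in\mathbb Z}e^{jh}\exp(-e^{jh}\lambda)=\frac h\lambda\Phi_h(\log\lambda),\qquad\Phi_h(u):=\sum_{j\in\mathbb Z}\varphi(u+jh).$$

The function $\Phi_h$ is positive and $h$-periodic. We define

$$\mu_h:=\frac{\max\Phi_h+\min\Phi_h}2,\qquad\Psi_h:=\frac{\Phi_h}{\mu_h}-1,\qquad\omega(h):=\max\Psi_h=-\min\Psi_h.$$

Thus $\omega(h)$ is the relative error of the rule after optimal scaling. Poisson summation gives

$$h\Phi_h(u)=\sum_{\nu\in\mathbb Z}\Gamma(1-2\pi i\nu/h)\,e^{2\pi i\nu u/h}.\tag{11}$$

For $\nu\neq0$ the coefficient has modulus $G(|\nu|\pi^2/h)$, where $G(T):=\sqrt{2T/\sinh(2T)}$. In particular, $\Phi_h$ is real analytic and not constant.

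**Lemma 6** *For $h,\eta>0$ there is a constant $C$ with the following property. For every bounded interval $J$ there is a real exponential sum $g$ with at most $|J|/h+C$ terms such that*

$$|\lambda g(\lambda)-1-\Psi_h(\log\lambda)|\le\eta\qquad\text{for }\log\lambda\in J.$$

**Proof:** Since $\varphi$ decays at least exponentially in both directions, there is a $U$ such that for every $u$ the terms of $\Phi_h(u)$ with $|u+jh|>U$ add up to at most $\eta\mu_h$. In $\mu_h^{-1}\sum_je^{jh}\exp(-e^{jh}\lambda)$ keep those $j$ for which $J+jh$ meets $[-U,U]$. There are at most $(|J|+2U)/h+1$ of them. ■

**Lemma 7** *The function $\omega$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$. The number*

$$T(\varepsilon):=\pi^2/\omega^{-1}(\varepsilon)$$

*satisfies $T(\varepsilon)>\log(4/\varepsilon)$ for $0<\varepsilon\le1/5$, and*

$$T(\varepsilon)=\log(4/\varepsilon)+\tfrac12\log\log(1/\varepsilon)+o(1)\qquad(\varepsilon\to0).\tag{12}$$

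**Proof:** The function $\omega$ is continuous with values in $(0,1)$. As $h\to\infty$ we have $\Phi_h(0)\ge1/e$ and $\Phi_h(h/2)\to0$, so $\omega(h)\to1$. As $h\to0$, the terms $\nu=\pm1$ dominate the nonconstant part of (11). With $T=\pi^2/h$ this gives

$$\omega(h)=(2+o(1))\,G(T)=(4+o(1))\sqrt T\,e^{-T}.\tag{13}$$

Suppose that $h_1<h_2$ and $\omega(h_1)\ge\omega(h_2)$. For $\eta>0$ let $\rho$ be the fraction of a period occupied by the set $Z:=\{|\Psi_{h_2}|>\omega(h_2)-3\eta\}$. By analyticity, $\rho\to0$ as $\eta\to0$.

Take $2p$ points $u_l\in[0,ph_1)$ at which $\Psi_{h_1}$ alternately attains its maximum and its minimum. Averaging over a period yields a shift $\theta$ for which at most $2p\rho$ of the points $u_l+\theta$ lie in $Z$. At each remaining point, $\Psi_{h_1}(u_l)-\Psi_{h_2}(u_l+\theta)$ has the sign of $\Psi_{h_1}(u_l)$ and modulus at least $3\eta$.

Let $g_1,g_2$ be the sums of Lemma 6 for $h_1$ on $[0,ph_1]$ and for $h_2$ on $[\theta,\theta+ph_1]$. Then $g_1(\lambda)-e^\theta g_2(e^\theta\lambda)$ has at most $p+ph_1/h_2+C$ terms and at least $2p-1-4p\rho$ sign changes. Letting $p\to\infty$ and then $\eta\to0$, we obtain $2\le1+h_1/h_2$ from Descartes' rule. This is a contradiction. Hence $\omega$ is strictly increasing, and (12) follows from (13).

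Finally let $\varepsilon=\omega(h)\le1/5$ and $T=\pi^2/h$. The first Fourier coefficient of a real function bounded by $\varepsilon$ has modulus at most $2\varepsilon/\pi$, so $G(T)/h\le2\varepsilon\mu_h/\pi$. The mean of $\Phi_h$ is $1/h\ge(1-\varepsilon)\mu_h$. Together these give

$$G(T)\le\frac{2\varepsilon}{\pi(1-\varepsilon)}\le\frac{5\varepsilon}{2\pi}<0.8\,\varepsilon.$$

For $T_0:=\log(4/\varepsilon)$ we have $G(T_0)\ge2\sqrt{T_0}\,e^{-T_0}\ge\frac\varepsilon2\sqrt{\log20}>0.8\,\varepsilon$. Since $G$ is decreasing, $T>T_0$. ■

**Lemma 8** *Let $0<\varepsilon<\omega(h)$ and $R\in\mathbb N$. Suppose that $y_m=\sum_{j=1}^rc_jz_j^m$, with $c_j\in\mathbb R$ and $z_j\ge0$, satisfies $|my_m-1|\le\varepsilon$ for $m=1,\dots,R$. Then*

$$r\ge h^{-1}\log R-C,$$

*where $C$ depends only on $h$ and $\varepsilon$.*

**Proof:** Terms with $z_j=0$ can be dropped. Let $\eta:=(\omega(h)-\varepsilon)/3$, and take $g$ from Lemma 6 with $J=[0,\log R]$. By uniform continuity there is a $\lambda_0\ge1$ such that rounding any $\lambda\ge\lambda_0$ up to an integer changes $\Psi_h(\log\lambda)$ by at most $\eta$.

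The interval $[\lambda_0,R]$ contains at least $2h^{-1}\log R-C_1$ points at which $\Psi_h(\log\lambda)$ alternately equals $\pm\omega(h)$. At the corresponding integers $m$, the number $m(g(m)-y_m)$ differs from this value by at most $2\eta+\varepsilon<\omega(h)$, so it has the same sign. The exponential sum $g-y$ has at most $r+h^{-1}\log R+C_2$ terms, and Descartes' rule gives the assertion. ■

## 6 SEVERAL SCALES

A single application of Lemma 3 resolves fewer than $d$ steps of the spectrum. This is not enough when $\kappa$ is much larger than $d$. We shall apply the lemma on many scales and must then show that no term is counted twice.

For this we use a variant of the substitution method of algebraic complexity theory [6], in which the terms are eliminated by functionals of norm close to one. Darrow [7] also assigns terms to separate scales, in a scalar problem for sums of Gaussians.

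**Lemma 9** *Let $k,L\in\mathbb N$ and $1\le p\le k$. Let $z_1,\dots,z_p>0$ be distinct, with $|\log z_j|\le1/(k^3L)$. Then there are real numbers $w_1,\dots,w_p$ with $|w_i|\le2e^2$ and*

$$\sum_{i=1}^pw_iz_j^{i^2L}=1\qquad(1\le j\le p).$$

**Proof:** Let $V$ denote the Vandermonde product. For distinct nonnegative integers $\nu_1,\dots,\nu_p$ we have

$$\det(z_j^{\nu_i})=\frac{V(z)V(\nu)}{V(0,\dots,p-1)}\,\theta_\nu(z),$$

where $\theta_\nu$ is a Schur polynomial divided by its value at $(1,\dots,1)$. Schur polynomials have nonnegative coefficients, so $\theta_\nu$ is a convex combination of monomials of degree at most $\sum_i\nu_i$. If $\sum_i\nu_i\le k^3L$, then $1/e\le\theta_\nu(z)\le e$.

This applies to $\nu_i=i^2L$, and also after one exponent is replaced by $0$. Cramer's rule yields

$$|w_i|\le e^2\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2e^2(p!)^2}{(p-i)!\,(p+i)!}\le2e^2.$$

■

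**Lemma 10 (Additivity over scales)** *Let $0<\varepsilon_1<\omega(h)$, $k,s,N\in\mathbb N$ and $H_1,\dots,H_s>0$. Let*

$$Y(m_1,\dots,m_s)=\sum_{j=1}^kc_j\prod_{\sigma=1}^sz_{\sigma j}^{m_\sigma},\qquad c_j\in\mathbb R,\quad z_{\sigma j}\ge0.$$

*Assume that for every $\sigma$ and all integers $0\le m_1,\dots,m_{\sigma-1}\le N$ and $1\le m\le N$,*

$$|mH_\sigma Y(m_1,\dots,m_{\sigma-1},m,0,\dots,0)-1|\le\varepsilon_1.\tag{14}$$

*Then*

$$k\ge s\big(h^{-1}\log(N/k^5)-C\big),$$

*where $C$ depends only on $h$ and $\varepsilon_1$.*

**Proof:** Fix $\varepsilon_1<\varepsilon_2<\varepsilon_3<\omega(h)$. We have $k\log\coth(Bk/2)\le2k/(e^{Bk}-1)\le2/(e^B-1)$ for $B>0$. Hence there is an integer $B\ge2$, independent of $k$, with $\coth(Bk/2)^k\le\varepsilon_2/\varepsilon_1$. Put

$$L:=\Big\lfloor\frac N{Bk^5}\Big\rfloor,\qquad Q:=Bk^4L,\qquad R:=\Big\lfloor\frac{(\varepsilon_3-\varepsilon_2)L}{50}\Big\rfloor.$$

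If $R=0$, then $N/k^5$ is bounded by a constant and the assertion holds for large $C$. Otherwise $R\ge cN/k^5$ with a constant $c>0$.

Call the index $j$ *slow on scale $\sigma$* if $z_{\sigma j}>0$ and $|\log z_{\sigma j}|\le1/(k^3L)$. Otherwise call it *fast* on that scale. Let $J_\sigma$ consist of the indices that are fast on scale $\sigma$ and on no earlier scale. These sets are disjoint, so it suffices to prove

$$\#J_\sigma\ge h^{-1}\log R-C\qquad(1\le\sigma\le s).\tag{15}$$

*Step 1: elimination of the terms counted earlier.* For $\rho<\sigma$ define

$$P_\rho(z):=\prod_{j\in J_\rho}\frac{z^Q-z_{\rho j}^Q}{1-z_{\rho j}^Q}=\sum_{m=0}^Np_{\rho m}z^m.$$

The degree is at most $kQ\le N$, and $P_\rho(1)=1$. A fast index has $z_{\rho j}^Q\le e^{-Bk}$ or $z_{\rho j}^Q\ge e^{Bk}$. The moduli of the two coefficients of each factor therefore add up to at most $\coth(Bk/2)$.

There are at most $k$ factors in all the $P_\rho$ together. Thus the weights $\prod_{\rho<\sigma}p_{\rho m_\rho}$ have sum $1$, and their moduli have sum at most $\varepsilon_2/\varepsilon_1$. By (14), the sequence

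$$\begin{aligned}y_m&:=H_\sigma\sum_{m_1,\dots,m_{\sigma-1}}\Big(\prod_{\rho<\sigma}p_{\rho m_\rho}\Big)Y(m_1,\dots,m_{\sigma-1},m,0,\dots,0)\\&\phantom{:}=H_\sigma\sum_{j=1}^kc_j\Big(\prod_{\rho<\sigma}P_\rho(z_{\rho j})\Big)z_{\sigma j}^m\end{aligned}$$

satisfies $|my_m-1|\le\varepsilon_2$ for $1\le m\le N$. In particular $|y_m|\le2/m$. The terms with $j\in J_1\cup\dots\cup J_{\sigma-1}$ vanish. Every other index belongs to $J_\sigma$ or is slow on scale $\sigma$.

*Step 2: elimination of the slow terms.* Apply Lemma 9 to the distinct values $z_{\sigma j}$ of the slow indices, and put

$$y'_m:=y_m-\sum_iw_iy_{m+i^2L}.$$

The sum is empty if there is no slow index. The sequence $y'$ is a linear combination of the $z_{\sigma j}^m$ with $j\in J_\sigma$ only. For $1\le m\le R$ we have $m+i^2L\le2k^2L\le N$, and hence

$$m|y'_m-y_m|\le R\sum_i2e^2\frac2{i^2L}\le\frac{50R}L\le\varepsilon_3-\varepsilon_2.$$

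Thus $|my'_m-1|\le\varepsilon_3$ for $1\le m\le R$, and Lemma 8 yields (15). ■

## 7 THE MODEL PROBLEM

**Example 11 (Finite difference Laplacian)** *Up to sign, the symmetric model problem of [9] is the matrix (1) with*

$$A_i=(n+1)^2\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{n\times n}.$$

*The eigenvalues of $A_i$ are $4(n+1)^2\sin^2\frac{\nu\pi}{2n+2}$ for $1\le\nu\le n$. Since $\sin(t)/t$ decreases on $(0,\pi/2]$, consecutive eigenvalues have ratio at most $4$. The condition number $\kappa=\cot^2\frac\pi{2n+2}$ does not depend on $d$.*

**Theorem 12 (Rank of the approximate inverse)** *Fix $0<\varepsilon<1$ and $\beta>8$. Let $A$ be the matrix of Example 11 in a dimension $d=d(n)\ge(\log\kappa)^\beta$. Then*

$$\Big(1-\frac8\beta\Big)\frac{T(\varepsilon)}{\pi^2}\le\liminf_{n\to\infty}\frac{k(A,\varepsilon)}{\log\kappa}\le\limsup_{n\to\infty}\frac{k(A,\varepsilon)}{\log\kappa}\le\frac{T(\varepsilon)}{\pi^2}.$$

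*The upper bound needs no assumption on $d$. In particular, (5) holds.*

**Proof:** Write $\ell:=\log\kappa$. For $h<\omega^{-1}(\varepsilon)$, apply Lemma 6 with $\eta=\varepsilon-\omega(h)$ and $J=[\log\lambda_{min},\log\lambda_{max}]$. The matrix $X=g(A)$ has rank at most $\ell/h+C$ and satisfies $\|I-XA\|_2\le\varepsilon$. Letting $h\uparrow\omega^{-1}(\varepsilon)$ gives the upper bound.

For the lower bound fix $h>\omega^{-1}(\varepsilon)$ and $\varepsilon<\varepsilon_0<\varepsilon_1<\omega(h)$. Let $k:=k(A,\varepsilon)\ge1$. We show that $k\ge(1-8/\beta-o(1))\,\ell/h$, and may therefore assume $k\le\ell/h$.

Scale $A$ so that $\lambda_{min}(A_i)=1$, which does not change $k$. Choose a nondegenerate $X$ of the form (2) with $\|I-XA\|_2\le\varepsilon_0$. Every unit eigenvector $v$ of $A$ with eigenvalue $\lambda$ then satisfies

$$|\lambda\,v^TXv-1|\le\varepsilon_0.\tag{16}$$

*Choice of the scales.* Let $n$ be large, and put

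$$\Theta:=\ell^\beta,\qquad s:=\lfloor\ell/\log\Theta\rfloor\le\ell,\qquad d':=\lfloor d/s\rfloor\ge d/(2\ell).$$

Let $N$ be the largest power of two not exceeding $\ell^{\beta-3}$. Select $s$ disjoint groups of $d'$ directions each. In group $\sigma$ let $v_i^1$ belong to the smallest eigenvalue of $A_i$ that is at least $\Theta^\sigma$. Such an eigenvalue exists because $\Theta^s\le\kappa$, and by Example 11 it is at most $4\Theta^\sigma$. All $\delta_i$ in this group thus have a common value $\delta^{(\sigma)}\in[\Theta^\sigma/2,\,4\Theta^\sigma]$. We set

$$H_\sigma:=\frac{d'\delta^{(\sigma)}}N\ge\frac{\ell^2}4\,d\,\Theta^{\sigma-1}.\tag{17}$$

*Averaging.* Apply Lemma 3 to each group, with independent random sets $S^\sigma_m$ in different groups. For $S:=S^1_{m_1}\cup\dots\cup S^s_{m_s}$, formulae (7) and (8) give

$$Y(m_1,\dots,m_s):=\mathbb E\,v_S^TXv_S=\sum_{j=1}^kc_j\prod_{\sigma=1}^sz_{\sigma j}^{m_\sigma},\qquad z_{\sigma j}\ge0.$$

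Suppose that $m_\sigma=m\ge1$ and that all later indices are zero. By (9), the contribution of group $\sigma$ to $\lambda_S$ equals $mH_\sigma$ up to a relative error of at most

$$\frac{8(k+1)N}{d'}\le\frac{16(k+1)\ell^{\beta-2}}d=\mathcal O(1/\ell).$$

The remainder of $\lambda_S$ consists of $\lambda_{min}=d$ and the contributions of the earlier groups. By (17) it is at most

$$d+4sd'\Theta^{\sigma-1}\le5d\,\Theta^{\sigma-1}\le20H_\sigma/\ell^2.$$

Hence $\lambda_S=mH_\sigma(1+\mathcal O(1/\ell))$, uniformly over all indices and outcomes. Taking expectations in (16) now shows that (14) holds for large $n$.

*Counting.* Lemma 10 yields

$$k\ge s\Big(\frac{\log(N/k^5)}h-C\Big)\ge\Big\lfloor\frac{\ell}{\beta\log\ell}\Big\rfloor\Big(\frac{(\beta-8)\log\ell}h-\mathcal O(1)\Big)=\Big(1-\frac8\beta-o(1)\Big)\frac\ell h.$$

Letting $h\downarrow\omega^{-1}(\varepsilon)$ gives the lower bound. If $\log d/\log\log\kappa\to\infty$, then every $\beta$ is admissible for large $n$, and (5) follows. ■

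**Corollary 13** *For each $0<\varepsilon\le1/5$ there are $\beta,c>0$ with the following property. If $n$ is sufficiently large and $d\ge(\log\kappa)^\beta$, then the rank $k(A,\varepsilon)$ for Example 11 is at least $1+c$ times the rank (6).*

**Proof:** By Lemma 7 we can choose $\beta$ with $(1-8/\beta)T(\varepsilon)>\log(4/\varepsilon)$. Now apply Theorem 12. ■

**Remark 14 (Tensor right-hand sides)** *The proof of Theorem 12 uses the accuracy of $X$ only through (16), and only for tensor eigenvectors. The lower bound therefore persists if $\|x-Xb\|_2\le\varepsilon\|x\|_2$ is required only for tensor vectors $b$.*

*If the $A_i$ are replaced by their diagonal forms and all entries of $b$ equal $1$, then the entries of $x$ are the reciprocal eigenvalues of $A$. Taking $X=\operatorname{diag}(\tilde x)$ shows that the same rank is needed by any real approximant $\tilde x$ with entrywise relative error $\varepsilon$.*

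*We make no claim about the Euclidean error of an approximant tailored to a single right-hand side.*

## 8 CONCLUSIONS

For symmetric Kronecker sums, the construction of [9] with optimal coefficients gives exactly the best spectral-norm error bound that depends only on the rank and the spectral interval.

For the finite difference Laplacian at fixed relative accuracy, the trapezoidal rule attains the optimal leading constant of the real Kronecker rank once $d$ grows faster than every power of $\log n$. Compared with the two-factor bound (6), the factor $\log(4/\varepsilon)$ increases by $\frac12\log\log(1/\varepsilon)+o(1)$ as $\varepsilon\to0$.

Our averaging needs more directions than terms, and Lemma 8 needs real exponents. The leading constant for a fixed dimension $d\ge3$, and the leading constant for complex factors, are not determined here.
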